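# Attribute-Efficient PAC Learning of Polynomial Threshold Functions when Every Attribute Is Corrupted

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning of $K$-sparse degree-$d$ polynomial threshold functions (PTFs) under the Gaussian distribution on $\mathbb R^n$, when an adversary may overwrite an $\eta$ fraction of the values of *each* attribute. No example need remain clean. For every fixed $d\ge2$, we show that the largest noise rate at which error $\epsilon$ is achievable is
$$\tilde\Theta\big(\epsilon/K+\epsilon^2/\sqrt K\big),$$
and that $\tilde O((K^d+K\log n)/\epsilon)$ samples suffice at this rate. The exponents in the noise rate do not depend on the degree. The key is a structural theorem: after discarding probability mass $\alpha$, the two classes of any PTF on $\mathbb R^K$ are at distance $\tilde\Omega(\alpha)$ in a weighted Hamming metric whose weights have unit $\ell_2$-norm. The resulting learner is not computationally efficient. For $d=2$ we give a polynomial-time learner with tolerance $\tilde\Omega(\epsilon^2/\sqrt K)$. For every $d$, we give one with tolerance $\tilde\Omega(\epsilon^{d+1}/\sqrt K)$ when the corrupted positions are dispersed, for instance random.

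## 1 Introduction

A degree-$d$ polynomial threshold function (PTF) is the sign of a real polynomial of degree at most $d$. It is $K$-sparse if the polynomial involves at most $K$ of the $n$ attributes, and we write $\mathcal H_{d,K}$ for the class of these functions. Zeng and Shen [ZS23] studied how to learn $\mathcal H_{d,K}$ from $\mathrm{poly}(K^d,\log n)$ examples under the nasty noise of [BEK02], which replaces an $\eta$ fraction of the examples.

If the sample is viewed as a table, nasty noise changes an $\eta$ fraction of every column, but it must use the same rows in all columns. This restriction is hardest to justify where attribute efficiency matters most. With $n\gg1/\eta$ separately measured attributes, one expects errors in every row. We ask what happens when the restriction is dropped.

**Definition 1 (PAC learning with nasty attribute noise).** The learner requests $N$ examples. They are drawn independently from a distribution $D$ and labeled by an unknown $f^*\in\mathcal H_{d,K}$, forming a table with $n$ attribute columns and one label column. An adversary inspects the table and overwrites at most $\eta N$ entries in each column, keeping labels in $\{-1,1\}$. From the resulting table, the learner must output with probability $1-\delta$ a hypothesis $\hat f$ with $\Pr_{x\sim D}(\hat f(x)\ne f^*(x))\le\epsilon$.

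This budget was studied for mean estimation in [LPRT21] and for linear regression in [DDK+25]. A hypothesis in $\mathcal H_{d,K}$ reads only $K$ columns, so its empirical error changes by at most $(K+1)\eta$. This gives a baseline.

**Fact 2.** Empirical risk minimization learns $\mathcal H_{d,K}$ when $\eta\le c\epsilon/K$.

Efficient methods fare worse. Guarantees for row-wise noise apply only when $\eta n$ is small. Estimating each of the $\Theta(K^d)$ relevant Chow parameters separately gives $\ell_2$-error $\tilde O(\eta K^{d/2})$, and hence tolerance about $K^{-d/2}$. For halfspaces this beats Fact 2, but for $d\ge2$ neither approach goes beyond $1/K$.

There is a real obstacle. When $\eta\gg1/K$, nearly every example can be corrupted *in its relevant attributes*, and a polynomial can amplify these errors. For example, split the $K$ attributes into blocks of size $b=CK^{1/3}$, let $u_j$ be the sum of block $j$ divided by $\sqrt b$, and take $f^*=\mathrm{sign}\sum_j(u_j^2-1)$. Overwriting one random block with ones flips the value of $f^*$ on most negative examples. Thus the target itself can fit the data poorly at rate $O(K^{-2/3})$.

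### 1.1 Main results

The degree $d$ is fixed throughout, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(eK/\epsilon)$.

**Assumption 1.** $D=\mathcal N(0,I_{n\times n})$.

**Theorem 3 (Theorems 17 and 18, informal).** For every $d\ge2$, the optimal tolerance of $\mathcal H_{d,K}$ to nasty attribute noise is $\tilde\Theta(\epsilon/K+\epsilon^2/\sqrt K)$. It is attained with $\tilde O((K^d+K\log n)/\epsilon)$ samples.

**Theorem 4 (Theorem 19, informal).** There are learners running in time $\mathrm{poly}(n^d,1/\epsilon)$ with the following guarantees.

1. For $d=2$: tolerance $\tilde\Omega(\epsilon^2/\sqrt K)$, with $\tilde O(K^2\epsilon^{-4}\log n)$ samples.
2. For every $d$, if the corrupted positions are dispersed: tolerance $\tilde\Omega(\epsilon^{d+1}/\sqrt K)$, with $\tilde O(K^{2d}\epsilon^{-2d-2}\log n)$ samples.

**Remark (Noise tolerance).** At constant accuracy, learning survives the corruption of nearly $\sqrt K$ relevant attributes per example, whatever the degree. The factor $\epsilon^2$ is a feature of the nonlinear case. The Chow vector of a homogeneous halfspace is proportional to its normal, so for that class Theorem 14 gives tolerance $\tilde\Omega(\epsilon/\sqrt K)$.

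**Remark (Corrupted test data).** The learner of Theorem 3 also returns a classifier whose error remains at most $\epsilon$ when *test* points suffer the same adversarial noise. The block example shows that $f^*$ itself need not have this property.

**Remark (Running time).** Theorem 3 is information-theoretic. Part 1 of Theorem 4 matches it for $d=2$ and $\epsilon\ge K^{-1/2}$. For $d\ge3$, we do not know whether the optimal tolerance can be reached in polynomial time against an unrestricted adversary.

### 1.2 Overview of main techniques

**1) Structural result: every PTF has a Hamming margin on most of the space.** We remove a small set so that the remaining positive and negative points are far apart in a weighted Hamming distance (Theorem 7). Nearest-neighbor decoding is then robust, and minimizing empirical error over such decoders gives Theorem 3.

If no such set exists, a large mass of positive points can be matched to nearby negative points. We would like to contradict the fact that $|p|$ is rarely much smaller than $\|\nabla p\|_2$. There are two difficulties.

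**1a) Segments between matched points may be atypical.** Gaussian estimates say nothing about points on these segments. We rematch the same points optimally for a weighted $\ell_1$ cost. By displacement convexity, the intermediate distributions are then dominated by the Gaussian.

**1b) The important attributes vary with the point.** The adversary can attack the attributes on which $\nabla p(x)$ happens to be large. We show that the direction $\nabla p/\|\nabla p\|_2$ is almost always dominated, coordinate by coordinate, by one fixed vector of polylogarithmic norm.

**2) Algorithmic result: repairing entries by convex programming.** For $d=2$ we search for a repaired table and a Chow vector that bound the second moments of each class from above. The map $z\mapsto zz^\top$ lies above its tangent at the clean point, so each class gives a one-sided bound involving only first-order errors. The two class moments sum to the identity, so these bounds enclose the Chow vector from both sides. A quadratic inequality between classification error and Chow distance then gives the optimal dependence on $\epsilon$.

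### 1.3 Related works

Robust learning of Gaussian PTFs through Chow vectors is due to [DKS18]. Its error guarantee was improved to $O(\eta^{1-c})$ in [DKK+24]. Attribute-efficient learners appear in [SZ21] for halfspaces and [ZS23] for PTFs. All of these need most examples to be entirely clean. From [ZS23] we use the observation that the Hermite–Chow vector is supported on the relevant attributes.

Attribute noise is a classical topic in PAC learning [GS95]. In statistics it is called cellwise contamination [AVYZ09], and has been studied for means [LPRT21] and covariances [LP23]. The closest work is [DDK+25], which determines the optimal error for Gaussian linear regression and finds a breakdown point of order $K^{-1/2}$ in dimension $K$. Its upper bounds come from the two baselines described above, which stop at $1/K$ for nonlinear PTFs. Our lower bound applies its coupling lemma to a pair of slabs.

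Robustness to $\ell_0$ attacks at test time is studied for a signal-plus-noise model in [DHP22]. The link between robust classification and matchings appears in [BCM19]. Theorem 7 is related to Lipschitz approximation of Sobolev functions in Gaussian space [ABT18], which concerns the Euclidean metric. We also borrow displacement convexity [McC97, Oht09], the principle that random subspaces sample small sets well [KR11], and the cone argument of sparse recovery [CT07].

### 1.4 Roadmap

Section 2 fixes notation. Section 3 describes the learners, Section 4 establishes their guarantees and the lower bound, and Section 5 concludes. The appendices contain the remaining proofs.

## 2 Preliminaries

**Conventions.** Constants $C,c>0$ depend only on $d$ and may change between occurrences. We assume $n\ge\max\{K,2\}$ and $\epsilon,\delta\in(0,1/2)$, and put $L=\log(eK/\epsilon)$. A clean example is $(x,y)$ and its corrupted version is $(x',y')$. Averages over the $N$ rows are written $\mathbb E_S$ and $\Pr_S$.

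**Vectors and distances.** The operator $\mathrm H_s$ keeps the $s$ entries of largest magnitude, so $\|\mathrm H_s(\cdot)\|_2$ is an efficiently computable norm. For a nonnegative vector $w$, let
$$\|z\|_w=\sum_iw_i|z_i|,\qquad \mathrm{dist}_w(x,x')=\sum_iw_i\mathbf 1[x_i\ne x_i'].$$

**Polynomials.** Let $m(x)$ list the orthonormal Hermite polynomials $\mathrm{He}_{\boldsymbol a}(x)=\prod_i\mathrm{He}_{a_i}(x_i)$ of degree at most $d$. The Chow vector of $f$ is $\chi_f=\mathbb E_D[f(x)m(x)]$, and we write $\chi=\chi_{f^*}$. For a vector $u$ with the same indices, $u_J$ keeps the entries with $\mathrm{supp}(\boldsymbol a)\subseteq J$, and $u_{(i)}$ keeps those with $a_i>0$. We define
$$\|u\|_{\rm att}=\sum_{i=1}^n\|u_{(i)}\|_2 .$$
If $\Lambda$ is the set of relevant attributes, independence gives $\chi=\chi_\Lambda$.

**Fact 5.** Let $p$ have degree at most $d$ and $\|p\|_{L^2}=1$, and let $x\sim D$. For all $t>0$:

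1. $\Pr(|p(x)|>t)\le C\exp(-ct^{2/d})$, and consequently $\|p\|_{L^1}\ge c$ [Jan97].
2. $\Pr(|p(x)|\le t)\le Ct^{1/d}$ [CW01].
3. $\Pr(|p(x)|\le t\|\nabla p(x)\|_2)\le Ct$ [Kan14].

Kane states the last bound with $|g\cdot\nabla p(x)|$ for an independent Gaussian $g$. This quantity is at least $\|\nabla p(x)\|_2$ with probability above $0.3$, which gives the form above.

**Fact 6 (Hypercontractivity [O'D14]).** If $x,\tilde x$ are $\varrho$-correlated standard Gaussian vectors, then $\Pr(x\in R,\ \tilde x\in R)\le D(R)^{2/(1+|\varrho|)}$ for every measurable $R$.

## 3 Main Algorithms

### 3.1 Decoding

Our first learner is built on the following theorem.

**Theorem 7 (Hamming margin).** Let $f$ be a degree-$d$ PTF on $\mathbb R^K$, and let $\alpha\in(0,1)$. There are a nonnegative unit vector $w$ and compact sets $A_\pm\subseteq f^{-1}(\pm1)$ such that $D(A_+\cup A_-)\ge1-\alpha$ and
$$\mathrm{dist}_w(x,x')\ge\theta:=\frac{c\,\alpha}{\log^{d}(eK/\alpha)}\qquad\text{for all }x\in A_+,\ x'\in A_-.$$

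For $g\in\mathcal H_{d,K}$, apply the theorem to its relevant attributes and put $A^g=A_+\cup A_-$. The *decoder* $h_g$ outputs $1$ on $x'$ if $\mathrm{dist}_w(x',A_+)<\theta/2$, and $-1$ otherwise.

> **Algorithm 1.** Set $\alpha=\epsilon/23$. Fix a smallest $\alpha$-net $\mathcal G$ of $\mathcal H_{d,K}$ under disagreement probability. Choose $\hat f\in\mathcal G$ minimizing $\Pr_S(h_{\hat f}(x')\ne y')$. Return $\hat f$ and $h_{\hat f}$.

### 3.2 Repairing

The efficient learners first estimate $\chi$. They assume $\eta\le1/(2\sqrt K)$ and use the parameters
$$\ell=\log(1/\eta),\qquad B=C\sqrt\ell,\qquad k=16dK,\qquad \eta_j=\eta K^{(1-j)/2}.$$
The map $\mathrm{clip}$ truncates each coordinate to $[-B,B]$.

Let $d=2$, and write $\tilde z=(1,z)$ with coordinates $0,\dots,n$. Let $Q$ be the linear map satisfying $Q(m(z))=\tilde z\tilde z^\top-I$. Then $\|Q(u)\|_F^2=2(\|u\|_2^2-u_{\boldsymbol 0}^2)$. For a matrix with rows $\Xi_i$, let $\|\Xi\|_\star=\max_i\|\mathrm H_{k+1}(\Xi_i)\|_2$.

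> **Algorithm 2 ($d=2$).** Set $\rho=C\eta\ell$. The variables are a vector $u$ with $\|u\|_2\le1$, a point $z\in[-B,B]^n$ for each row, and symmetric matrices $\Xi_{\pm1}$. Minimize $\|u\|_{\rm att}$ subject to
>
> 1. $\mathbb E_S|z_i-\mathrm{clip}(x_i')|\le2B\eta$ for all $i$;
> 2. $\mathbb E_S[(1+\sigma y')(\tilde z\tilde z^\top-I)]\preceq\sigma Q(u)+\Xi_\sigma$ for $\sigma=\pm1$;
> 3. $\|\Xi_{\pm1}\|_\star\le\rho$ and $|u_{\boldsymbol 0}-\mathbb E_S[y']|\le\rho$.

The second constraint is convex because $1+\sigma y'\ge0$.

### 3.3 Dispersed corruptions

**Definition 8.** A corruption of rate $\eta$ is *dispersed* if, for every set $T$ of $j\le d$ attributes with $j\ge1$, at most $\eta_jN$ rows are altered in all attributes of $T$.

For example, suppose each entry is offered to the adversary independently with probability $\eta/2$, after which it chooses values with full knowledge of the table. Since $(\eta/2)^j\le\eta_j/2$, Chernoff and union bounds show that this corruption is dispersed with probability $1-\delta$ once $N\ge C\eta_d^{-1}\log(n/\delta)$.

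Let $s=\binom{k+d}{d}$ and $\tau=C\ell^d\eta\sqrt K$. Let $\mathcal E$ be the convex set of sums $\sum_{\boldsymbol b}W^{\boldsymbol b}$ over multi-indices of degree at most $d$, subject to the following conditions. With $T=\mathrm{supp}(\boldsymbol b)$, the vector $W^{\boldsymbol b}$ is supported on the indices that agree with $\boldsymbol b$ on $T$, and $\|\mathrm H_s(W^{\boldsymbol b})\|_2\le\tau K^{-|T|/2}$.

> **Algorithm 3 (any $d$).** Compute $\hat u=\mathbb E_S[y'\,m(\mathrm{clip}(x'))]$. Minimize $\|u\|_{\rm att}$ subject to $\hat u-u\in\mathcal E$.

Both programs are bounded and have explicit separation oracles, so the ellipsoid method solves them in polynomial time. The constants in our estimates absorb a sufficiently small inverse-polynomial numerical error.

## 4 Performance Guarantees

### 4.1 Analysis of the margin

The following two lemmas, proved in Appendix A, resolve the two difficulties of Section 1.2.

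**Lemma 9 (Interpolation).** Let $\mu_+,\mu_-\le D$ be compactly supported measures of equal positive mass. Let $\psi\ge0$ be smooth and strongly convex. There is a map $\Phi$ transporting $\mu_+$ to $\mu_-$ that is optimal among all couplings for the cost $\psi(x'-x)$. For every $t\in[0,1]$, the image of $\mu_+$ under $\Phi_t(x)=(1-t)x+t\Phi(x)$ is at most $D$.

**Lemma 10 (Gradient envelope).** Let $p$ be a nonconstant polynomial of degree at most $d$ on $\mathbb R^K$, and let $\beta\in(0,1/e]$. There is a nonnegative vector $v$ with $\|v\|_2\le C\log^{d-1}(1/\beta)$ such that
$$\Pr_D\big(|\partial_ip|>v_i\|\nabla p\|_2\big)\le\beta\qquad\text{for every }i.$$

*Proof of Theorem 7.* Write $f=\mathrm{sign}(p)$. We may assume $p$ is nonconstant. Apply Lemma 10 with $\beta=\alpha/(64d^2K)$. Outside a set $F$ of measure at most $K\beta$,
$$|\nabla p(z)\cdot\Delta|\le\|\nabla p(z)\|_2\,\|\Delta\|_v\qquad\text{for all }\Delta.\tag{4.1}$$
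In particular $v\ne0$. Let $B_0=\sqrt{2\log(8K/\alpha)}$. Choose compact sets $G_\pm\subseteq\{\pm p>0\}\cap[-B_0,B_0]^K$ of total measure at least $1-\alpha/2$.

Let $r=c\alpha$. Consider the measures on
$$\{(x,x')\in G_+\times G_-:\ \|x-x'\|_v\le r\}$$
whose two marginals are at most $D$. By weak compactness, one of them has maximum mass $a$. Call it $\pi$, and call its marginals $\mu_\pm$.

*Step 1: $a\le\alpha/4$.* Suppose $a>0$. Apply Lemma 9 with
$$\psi(\Delta)=\sum_iv_i\sqrt{\Delta_i^2+\kappa}+\kappa\|\Delta\|_2^2,$$
where $\kappa>0$ is so small that the cost is at most $2r$ on the support of $\pi$. Optimality gives $\int\|\Phi(x)-x\|_v\,d\mu_+\le2ra$. Hence
$$\mu_+\big(\|\Phi(x)-x\|_v>16d^2r\big)\le a/(8d^2).\tag{4.2}$$

For $\mu_+$-almost every $x$, the polynomial $\phi(t)=p(\Phi_t(x))$ has a root in $[0,1]$. With $M=\max_{[0,1]}|\phi|>0$, it follows that $\int_0^1|\phi'|\ge M$. The times at which $|\phi|>2|\phi'|$ contribute at most $M/2$ to this integral. Markov's polynomial inequality gives $|\phi'|\le2d^2M$ on $[0,1]$. Therefore
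$$\big|\{t\in[0,1]:\ |\phi(t)|\le2|\phi'(t)|\}\big|\ge1/(4d^2).\tag{4.3}$$

By (4.2) and (4.3), a set of pairs $(x,t)$ of $\mu_+\otimes dt$ measure at least $a/(8d^2)$ satisfies both $|\phi(t)|\le2|\phi'(t)|$ and $\|\Phi(x)-x\|_v\le16d^2r$. For these pairs, (4.1) places $\Phi_t(x)$ in
$$F\cup\{z:\ |p(z)|\le32d^2r\,\|\nabla p(z)\|_2\}.$$
This set has Gaussian measure at most $K\beta+Cr$ by Fact 5. Lemma 9 now gives $a/(8d^2)\le K\beta+Cr$. Thus $a\le\alpha/4$ when the constant in $r$ is small enough.

*Step 2: the unmatched points are separated.* Let $\nu_\pm=D|_{G_\pm}-\mu_\pm$, and let $A_\pm\subseteq G_\pm$ be their supports. Then $D(A_+\cup A_-)\ge1-\alpha/2-2a\ge1-\alpha$.

Suppose $x\in A_+$ and $x'\in A_-$ satisfy $\|x-x'\|_v<r$. The same inequality holds on a product $U\times U'$ of neighborhoods. Adding $\nu_+|_U\otimes\nu_-|_{U'}$ to $\pi$ increases its mass and keeps both marginals below $D$, a contradiction. Hence all such pairs satisfy
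$$r\le\|x-x'\|_v\le2B_0\,\mathrm{dist}_v(x,x').$$
Take $w=v/\|v\|_2$. The margin is at least $r/(2B_0\|v\|_2)\ge\theta$. ∎

### 4.2 Analysis of the convex programs

Write $\bar x=\mathrm{clip}(x)$ for a clipped clean instance, and $m_{\le j}$ for the part of $m$ of degree at most $j$. We need two properties of the clean sample. The results of this subsection are proved in Appendices B and C.

**Lemma 11.** Each of the following holds with probability $1-\delta$.

1. If $N\ge C\ell^d\eta_d^{-2}\log(n/\delta)$, then $\mathbb E_S[m(\bar x)]$ and $\mathbb E_S[y\,m(\bar x)]$ are entrywise within $\eta_d$ of $\mathbb E_D[m]$ and $\chi$, respectively.
2. Fix $1\le j\le d$, $s'\le CK^d$ and $\zeta\ge\eta_d$. If $N\ge C(s')^{3/2}\ell^{j/2}\zeta^{-1}\log(n/\delta)$, then all row weights $\omega\in[-1,1]^N$ with $\mathbb E_S|\omega|\le\zeta$ satisfy
$$\|\mathrm H_{s'}(\mathbb E_S[\omega\,m_{\le j}(\bar x)])\|_2\le C\zeta\ell^{j/2}.$$

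The objective turns accuracy on small attribute sets into global accuracy.

**Lemma 12.** Suppose $\|u\|_{\rm att}\le\|\chi\|_{\rm att}+\xi$, and $\|(u-\chi)_J\|_2\le\xi$ whenever $|J|\le k$. Then $\|u-\chi\|_2\le4\xi$.

**Theorem 13 (Chow vector estimation, $d=2$).** If $N\ge CK\ell^2\eta^{-2}\log(n/\delta)$, then with probability $1-\delta$, Algorithm 2 returns $u$ with $\|u-\chi\|_2\le C\ell\,\eta\sqrt K$.

**Theorem 14 (Chow vector estimation, dispersed noise).** Suppose the corruption is dispersed and $N\ge CK^{2d-1}\ell^d\eta^{-2}\log(n/\delta)$. Then with probability $1-\delta$, Algorithm 3 returns $u$ with $\|u-\chi\|_2\le C\ell^d\eta\sqrt K$.

It remains to produce a classifier. The reconstruction used in [DKS18, ZS23] matches $u$ by a bounded function, and needs Chow accuracy $\epsilon^3$ when $d=2$. We match $u$ by a PTF, for which a stronger inequality is available.

**Lemma 15.** Given $u$ with $\|u-\chi\|_2\le\xi\le c$, one can find a degree-$d$ PTF $g$ such that $\|\chi_g-\chi\|_2\le C\xi$ with probability $1-\delta$. This takes time $\mathrm{poly}(n^d,1/\xi,1/\delta)$ and no further examples.

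**Lemma 16.** If degree-$d$ PTFs $f,g$ disagree with probability $e_0>0$, then $\|\chi_f-\chi_g\|_2\ge c\,e_0^{d+1}$. For $d=2$, moreover, $\|\chi_f-\chi_g\|_2\ge c\,e_0^2/\log^2(e/e_0)$.

### 4.3 Main results

**Theorem 17 (PAC guarantees).** Suppose that
$$\eta\le c\Big(\frac\epsilon K+\frac{\epsilon^2}{\sqrt K\,L^d}\Big),\qquad N\ge\frac C\epsilon\Big(K^d\log\frac1\epsilon+K\log n+\log\frac1\delta\Big).$$
With probability $1-\delta$, Algorithm 1 returns $\hat f\in\mathcal H_{d,K}$ with error at most $\epsilon$. Moreover, $\Pr(h_{\hat f}(x')\ne f^*(x))\le\epsilon$ for every random pair $(x,x')$ with $x\sim D$ and $\max_i\Pr(x_i\ne x_i')\le\eta$.

*Proof.* If polynomials $p,q$ of unit norm satisfy $\|p-q\|_{L^2}\le(c\alpha)^{d+1}$, their signs disagree with probability at most $\alpha$. To see this, apply Fact 5(2) to $p$ and Markov's inequality to $p-q$, both at level $(c\alpha)^d$. Taking a net of the coefficient sphere for each support gives
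$$\log|\mathcal G|\le K\log n+CK^d\log(1/\alpha).$$

Fix $g\in\mathcal G$ and any joint distribution of $(x,x')$ with $\Pr(x_i\ne x_i')\le\eta$ for all $i$. If $x\in A^g$ and $\mathrm{dist}_w(x,x')<\theta/2$, then $h_g(x')=g(x)$. This distance is nonzero with probability at most $\eta K$, and its mean is at most $\eta\|w\|_1\le\eta\sqrt K$. Therefore
$$\Pr(h_g(x')\ne g(x))\le\Pr(x\notin A^g)+\min\Big\{\eta K,\frac{2\eta\sqrt K}\theta\Big\}\le\Pr(x\notin A^g)+\alpha.\tag{4.4}$$

Fix $g^*\in\mathcal G$ within $\alpha$ of $f^*$. By Chernoff and union bounds, with probability $1-\delta$ the clean sample satisfies $\Pr_S(g^*\ne f^*)\le2\alpha$ and, for all $g\in\mathcal G$,
$$\Pr_S(x\notin A^g)\le2\alpha,\qquad\Pr_D(g\ne f^*)\le2\Pr_S(g\ne f^*)+\alpha.$$
Apply (4.4) to a uniformly random row, and account for the label errors using $\eta\le\alpha$. The objective $\Pr_S(h_g(x')\ne y')$ is then within $4\alpha$ of $\Pr_S(g\ne f^*)$ for every $g$.

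Comparing $\hat f$ with $g^*$ gives $\Pr_S(\hat f\ne f^*)\le10\alpha$, so $\hat f$ has error at most $21\alpha$. Applying (4.4) to the test pair bounds the error of $h_{\hat f}$ by $23\alpha=\epsilon$. ∎

**Theorem 18 (Optimality).** Let $d\ge2$, $\epsilon\le1/10$ and $\eta\ge30(\epsilon/K+\epsilon^2/\sqrt K)$. For every learner using $N$ examples, some target and adversary force error greater than $\epsilon$ with probability at least $\frac12-Ke^{-\eta N/6}$.

*Proof.* We use [DDK+25, Lemma 3.1]: standard Gaussians in $\mathbb R^K$, conditioned to have coordinate sums $t$ and $t'$, can be coupled so that each coordinate differs with probability at most $(1+|t-t'|)/K$.

Let $U(x)=K^{-1/2}\sum_{i\le K}x_i$, and set
$$f=\mathrm{sign}\big(U(3\epsilon-U)\big),\qquad g=\mathrm{sign}\big(-U(3\epsilon+U)\big).$$
These functions disagree on the slab $|U|<3\epsilon$, up to a null set. Its measure lies in $(2\epsilon,2.4\epsilon]$, so no hypothesis is within $\epsilon$ of both.

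When the target is $f$, the adversary uses the coupling to replace each $x$ in the slab by a point $x'$ with $U(x')=-U(x)$. Other points and all labels are unchanged. Then $x'\sim D$ and $f(x)=g(x')$ almost surely, so the result is a clean sample for $g$. Each relevant entry changes with probability at most
$$2.4\epsilon\,(1+6\epsilon\sqrt K)/K\le\eta/2.$$
Rows are treated independently, so the budget is exceeded with probability at most $Ke^{-\eta N/6}$. In that event the adversary does nothing. When the target is $g$, it also does nothing. The two input distributions are within total variation distance $Ke^{-\eta N/6}$, which proves the claim. ∎

**Theorem 19 (Efficient PAC guarantees).** The class $\mathcal H_{d,K}$ is PAC learnable in time $\mathrm{poly}(n^d,1/\epsilon,1/\delta)$ in each of the following cases.

1. $d=2$ and $\eta\le c\epsilon^2/(\sqrt KL^3)$, using $CK^2L^8\epsilon^{-4}\log(n/\delta)$ samples.
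2. The corruption is dispersed and $\eta\le c\epsilon^{d+1}/(\sqrt KL^d)$, using $CK^{2d}L^{3d}\epsilon^{-2d-2}\log(n/\delta)$ samples.

*Proof.* We may raise $\eta$ to its stated bound, so that $\ell=\Theta(L)$. Theorems 13 and 14 give Chow error at most $c'\epsilon^2/L^2$ and $c'\epsilon^{d+1}$ respectively, where $c'\to0$ as $c\to0$. Apply Lemmas 15 and 16. ∎

## 5 Conclusion

We determined, up to logarithmic factors, how much noise per attribute sparse Gaussian PTFs can tolerate. The answer is the same for every fixed degree $d\ge2$, because every PTF has a Hamming margin outside a small set. Attaining this tolerance in polynomial time for $d\ge3$ remains open.

## A Omitted Proofs from Section 4.1

### A.1 Proof of Lemma 9

This is the standard displacement convexity argument. Both measures are absolutely continuous. By [AGS08, Theorems 6.2.4 and 6.2.7], the optimal coupling is unique and is induced by a map $\Phi$. Almost everywhere, $\Phi$ has an approximate differential that is diagonalizable with eigenvalues $\lambda_j\ge0$. Applying the same theorem to the reverse problem shows that $\Phi$ is injective on a set of full measure.

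For $0<t<1$, the map $\Phi_t$ is also injective on a set of full measure. Indeed, suppose $\Phi_t(x)=\Phi_t(z)$, and put $a=\Phi(x)-x$ and $b=\Phi(z)-z$. By cyclical monotonicity, swapping the two destinations cannot lower the cost, so
$$\psi(a)+\psi(b)\le\psi(ta+(1-t)b)+\psi((1-t)a+tb).$$
Strict convexity forces $a=b$, and hence $x=z$.

Let $\rho_t$ be the density of the image of $\mu_+$ under $\Phi_t$, and let $\varphi$ be the Gaussian density. The change-of-variables formula [AGS08, Lemma 5.5.3] gives
$$\rho_t(\Phi_t(x))=\rho_0(x)\Big/\prod_j(1-t+t\lambda_j)$$
almost everywhere. Use $1-t+t\lambda\ge\lambda^t$, the same formula at $t=1$, and the log-concavity of $\varphi$:
$$\rho_t(\Phi_t(x))\le\rho_0(x)^{1-t}\rho_1(\Phi(x))^t\le\varphi(x)^{1-t}\varphi(\Phi(x))^t\le\varphi(\Phi_t(x)).\qquad∎$$

### A.2 Proof of Lemma 10

The gradient is nonzero almost everywhere. Let $v_i$ be the largest number such that $|\partial_ip|/\|\nabla p\|_2\ge v_i$ with probability at least $\beta$. The required probability bound then holds, and it remains to bound $\|v\|_2$. Choose a set $R_i$ of measure exactly $\beta$ on which $\nabla p\ne0$ and this ratio is at least $v_i$.

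Let $b=\lceil4\log^2(1/\beta)\rceil$. Draw independent standard Gaussian vectors $g_1,\dots,g_b$, and put
$$x_\sigma=b^{-1/2}\sum_j\sigma_jg_j,\qquad\sigma\in\{-1,1\}^b.$$
Let $Z_i$ be the fraction of these points that lie in $R_i$, so that $\mathbb EZ_i=\beta$. The points $x_\sigma,x_{\sigma'}$ have correlation $\varrho=\sigma\cdot\sigma'/b$. By Fact 6 and the moment generating function of a Rademacher sum,
$$\mathbb EZ_i^2\le\beta^2\,\mathbb E_{\sigma,\sigma'}e^{2|\varrho|\log(1/\beta)}\le2\beta^2e^{2\log^2(1/\beta)/b}\le4\beta^2.$$
Thus $\Pr(Z_i>0)\ge1/4$.

Let $P$ be the orthogonal projection onto the span of all the vectors $\nabla p(x_\sigma)$. The map $\sigma\mapsto\nabla p(x_\sigma)$ is a vector-valued polynomial of degree at most $d-1$. Its values lie in the span of its coefficients, so $\mathrm{tr}P\le(b+1)^{d-1}$.

If $Z_i>0$, the range of $P$ contains a unit vector whose $i$-th entry has magnitude at least $v_i$. In that case $P_{ii}\ge v_i^2$. Taking expectations and summing,
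$$\tfrac14\|v\|_2^2\le\mathbb E\,\mathrm{tr}P\le(b+1)^{d-1}.\qquad∎$$

## B Analysis of Algorithms 2 and 3

### B.1 Proof of Lemma 11

Since $K\le\eta^{-2}$, the quantities $s'$ and $1/\eta_d$ are at most $\eta^{-C}$. A coordinate is clipped with probability at most $2e^{-B^2/2}$. The constant in $B$ makes this an arbitrarily high power of $\eta$.

For part 1, each Hermite polynomial involves at most $d$ coordinates. By Cauchy–Schwarz, clipping changes each of the expectations by at most $\eta_d/2$. The clipped variables are bounded by $CB^d$, so Hoeffding's inequality and a union bound give the claim.

For part 2, fix an $s'$-sparse unit vector $v$, and let $q=v\cdot m_{\le j}$. Put $Y=(|q(\bar x)|-M)_+$ with $M=C\ell^{j/2}$. Then $0\le Y\le R:=C\sqrt{s'}B^j$. The event $Y>0$ requires either $|q(x)|>M$ or the clipping of one of at most $js'$ coordinates. By Fact 5(1), suitable constants give $\Pr(Y>0)\le\zeta/R$, and hence $\mathbb EY\le\zeta$.

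The Chernoff bound gives $\mathbb E_SY\le2\zeta$ except with probability $e^{-N\zeta/(3R)}$. On this event, every admissible $\omega$ satisfies $|\mathbb E_S[\omega q(\bar x)]|\le(M+2)\zeta$. Take a union bound over $1/2$-nets of the unit spheres of all supports, which contain at most $(5(n+1)^d)^{s'}$ vectors in total. Passing from the nets to the spheres costs a factor of two. ∎

### B.2 Proof of Lemma 12

Let $h=u-\chi$ and $r_i=\|h_{(i)}\|_2$. Each index involves at most $d$ attributes, so $\sum_ir_i^2\le d\|h\|_2^2$. Since $\chi_{(i)}=0$ outside $\Lambda$, the first assumption gives $\sum_{i\notin\Lambda}r_i\le\sum_{i\in\Lambda}r_i+\xi$. Hence
$$\sum_ir_i\le2\sqrt{dK}\,\|h\|_2+\xi.$$
Let $J$ index the $\min\{k,n\}$ largest $r_i$. Then
$$\|h-h_J\|_2\le\Big(\sum_{i\notin J}r_i^2\Big)^{1/2}\le\frac{\sum_ir_i}{\sqrt k}\le\frac12\|h\|_2+\xi.$$
Together with $\|h_J\|_2\le\xi$, this proves the lemma. ∎

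### B.3 Proof of Theorem 13

Condition on both parts of Lemma 11, with $j=1$, $s'=k+1$ and $\zeta=\eta$. The sample size suffices because $\eta\le K^{-1/2}$. Write $\tilde x=(1,\bar x)=m_{\le1}(\bar x)$.

*Feasibility.* Take $z=\bar x$, $u=\chi$ and
$$\Xi_\sigma^*=\mathbb E_S[(1+\sigma y')(\tilde x\tilde x^\top-I)]-\sigma Q(\chi).$$
Constraints 1 and 2 hold. With $y$ in place of $y'$, this matrix would have entries $O(\eta/\sqrt K)$, and hence $\star$-norm $O(\eta)$. The label errors add $\sigma\,\mathbb E_S[(y'-y)(\tilde x_i\tilde x-e_i)]$ to row $i$. Lemma 11(2), with $\omega=(y'-y)\tilde x_i/(2B)$, bounds their contribution by $C\eta\ell$. Also $|\chi_{\boldsymbol 0}-\mathbb E_Sy'|\le3\eta$. So constraint 3 holds, and the minimizer satisfies $\|u\|_{\rm att}\le\|\chi\|_{\rm att}$.

*Accuracy.* Consider any feasible point, and put $\Delta=\tilde z-\tilde x$. Then $|\Delta_i|\le2B$ and $\mathbb E_S|\Delta_i|\le4B\eta$. Let
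$$W_\sigma=\mathbb E_S[(1+\sigma y')\Delta\tilde x^\top].$$
Lemma 11(2), with $\omega=(1+\sigma y')\Delta_i/(8B)$, gives $\|W_\sigma\|_\star\le\rho$. Since $\tilde z\tilde z^\top\succeq\tilde x\tilde x^\top+\Delta\tilde x^\top+\tilde x\Delta^\top$, constraint 2 implies
$$\sigma Q(\chi-u)\preceq\Xi_\sigma-\Xi_\sigma^*-W_\sigma-W_\sigma^\top\qquad(\sigma=\pm1).$$

Restrict this inequality to the rows and columns in $\{0\}\cup J$, where $|J|\le k$. It takes the form $\sigma H\preceq E_\sigma$ with $\|E_\sigma\|_F\le4\rho\sqrt{k+1}$. If $P_\sigma$ is the positive part of $\sigma H$, then
$$\|P_\sigma\|_F^2=\langle P_\sigma,\sigma H\rangle\le\|P_\sigma\|_F\|E_\sigma\|_F.$$
Therefore $\|H\|_F^2=\|P_1\|_F^2+\|P_{-1}\|_F^2\le32\rho^2(k+1)$. Together with the constraint on $u_{\boldsymbol0}$, this gives $\|(u-\chi)_J\|_2\le C\rho\sqrt K$. Apply Lemma 12. ∎

### B.4 Proof of Theorem 14

Condition on Lemma 11(1), and on Lemma 11(2) with degree $d$, sparsity $s$ and each $\zeta\in\{\eta_1,\dots,\eta_d\}$. The sample size again suffices because $\eta\le K^{-1/2}$.

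Let $z=\mathrm{clip}(x')$. For $\boldsymbol b\ne\boldsymbol0$ with support $T$, put
$$\Delta_{\boldsymbol b}=\prod_{i\in T}\big(\mathrm{He}_{b_i}(z_i)-\mathrm{He}_{b_i}(\bar x_i)\big).$$
Set $W^{\boldsymbol b}_{\boldsymbol a}=\mathbb E_S[y'\Delta_{\boldsymbol b}\,\mathrm{He}_{\boldsymbol a-\boldsymbol b}(\bar x)]$ if $\boldsymbol a$ agrees with $\boldsymbol b$ on $T$, and $W^{\boldsymbol b}_{\boldsymbol a}=0$ otherwise. Set $W^{\boldsymbol0}=\mathbb E_S[y'm(\bar x)]-\chi$. Expanding the product that defines $\mathrm{He}_{\boldsymbol a}(z)$ gives $\hat u-\chi=\sum_{\boldsymbol b}W^{\boldsymbol b}$.

We have $|\Delta_{\boldsymbol b}|\le CB^d$, and by dispersal $\Delta_{\boldsymbol b}$ is nonzero on at most an $\eta_{|T|}$ fraction of rows. Hence
$$\|\mathrm H_s(W^{\boldsymbol b})\|_2\le C\ell^d\eta_{|T|}\le\tau K^{-|T|/2}.$$
The sampling and label errors give $\|\mathrm H_s(W^{\boldsymbol0})\|_2\le\sqrt s\,\eta_d+C\eta\ell^{d/2}\le\tau$. Thus $\chi$ is feasible.

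Now take any $W\in\mathcal E$ and $|J|\le k$. Only terms with $\mathrm{supp}(\boldsymbol b)\subseteq J$ contribute to $W_J$, and at most $CK^j$ of them have support size $j$. The vector $W_J$ has at most $s$ entries, and each entry receives at most $2^d$ contributions. Consequently
$$\|W_J\|_2^2\le2^d\sum_{j=0}^dCK^j\,\tau^2K^{-j}\le C\tau^2.$$
Since $u-\chi$ is a difference of two members of $\mathcal E$, Lemma 12 applies. ∎

## C From Chow Vectors to Classifiers

### C.1 Proof of Lemma 15

Let $M$ be the length of $m$. Generate a set $G$ of $\mathrm{poly}(M,1/\xi,1/\delta)$ independent Gaussian points. As $q$ ranges over polynomials of degree at most $d$, the sets $\{q>0\}$, $\{q<0\}$ and $\{q=0\}$ form classes of VC dimension $O(M)$. Also $\mathbb E\|m\|_2^2=M$. Uniform convergence therefore gives, with probability $1-\delta$,
$$\|\mathbb E_G[b\,m]-\chi_{\mathrm{sign}(q)}\|_2\le\xi\tag{C.1}$$
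for every nonzero $q$ and every $b:G\to[-1,1]$ that equals $\mathrm{sign}(q)$ where $q\ne0$. Taking the inner product with the coefficients of $q$ and using Fact 5(1) gives $\mathbb E_G|q|=(1\pm C\xi)\|q\|_{L^1}$.

Solve the linear program
$$\min\{\mathbb E_G|v\cdot m|:\ v\cdot u=1\}.$$
Let $\lambda$ be its value, let $q=v\cdot m$ be a minimizer, and output $g=\mathrm{sign}(q)$. The optimality condition states that $\mathbb E_G[b\,m]=\lambda u$ for some $b$ as in (C.1).

We have $1=v\cdot u\le(1+C\xi)\|q\|_{L^1}$, so $\lambda\ge1-C\xi$. If $f^*=\mathrm{sign}(p)$ with $p=v^*\cdot m$, then $v^*\cdot u\ge(1-C\xi)\|p\|_{L^1}$. Rescaling $v^*$ gives a feasible point of value at most $1+C\xi$. Hence
$$\|\chi_g-\chi\|_2\le2\xi+|\lambda-1|\,\|u\|_2\le C\xi.\qquad∎$$

### C.2 Proof of Lemma 16

We first show that every two-dimensional space of quadratics contains a well anti-concentrated member.

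**Lemma 20.** Every two-dimensional space of polynomials of degree at most two contains an $r$ with $\|r\|_{L^2}=1$ such that $\Pr_D(|r|\le t)\le Ct\log^2(e/t)$ for all $t\in(0,1/4]$.

*Proof.* The sum of the largest and smallest eigenvalues of the quadratic part is a continuous odd function on the unit circle of the space. Choose $r$ where it vanishes. After a rotation,
$$r=r_0+\sum_i\big(\lambda_i(x_i^2-1)+b_ix_i\big),\qquad\max_i\lambda_i=-\min_i\lambda_i=\lambda.$$
Its variance is $\sigma^2=\sum_i(2\lambda_i^2+b_i^2)\le1$, and its characteristic function satisfies
$$|\phi(\omega)|=\prod_i(1+4\omega^2\lambda_i^2)^{-1/4}\exp\Big(-\frac{\omega^2b_i^2}{2(1+4\omega^2\lambda_i^2)}\Big).$$
Put $a=1+4\omega^2\lambda^2$. The prefactors of the two extreme eigenvalues contribute $a^{-1/2}$. Applying $\log(1+z)\ge z/(1+z)$ to the other prefactors gives
$$|\phi(\omega)|\le a^{-1/2}e^{-\omega^2(\sigma^2-4\lambda^2)/(2a)}\le\sqrt{e/a}\;e^{-\omega^2\sigma^2/(2a)}\le\frac1{|\omega|\sigma}.$$

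Esseen's inequality [Pet95] states that $\Pr(|r|\le t)\le Ct\int_{-1/t}^{1/t}|\phi|$. Since also $|\phi|\le1$, this is at most $C(t/\sigma)\log(e/t)$, which suffices when $\sigma\ge c/\log(e/t)$. Otherwise $|r_0|\ge3/4$, and Fact 5(1) gives $\Pr(|r|\le t)\le\Pr(|r-r_0|\ge1/2)\le Ct$. ∎

*Proof of Lemma 16.* Write $f=\mathrm{sign}(p)$ and $g=\mathrm{sign}(q)$ with $\|p\|_{L^2}=\|q\|_{L^2}=1$, and let $E=\{pq<0\}$. Then
$$\|\chi_f-\chi_g\|_2\ge\mathbb E[(f-g)p]=2\,\mathbb E[|p|\mathbf 1_E].\tag{C.2}$$
By Fact 5(2), $|p|\ge ce_0^d$ on at least half of $E$. This gives the first bound, as in [DKS18].

Now let $d=2$. If $\|p+q\|_{L^2}\le1$, then $\mathbb E[pq]\le-1/2$, so
$$\tfrac14\le\big(\mathbb E[|pq|\mathbf 1_E]\big)^2\le\mathbb E[|p|\mathbf 1_E]\;\mathbb E[|p|q^2].$$
The last factor is at most $C$, so (C.2) is at least a constant.

Otherwise, consider the orthonormal pair $r_\pm=(p\pm q)/\|p\pm q\|_{L^2}$. On $E$ we have
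$$|r_+|\le|p+q|\le|p-q|\le2|r_-|.$$
The polynomial $r$ that Lemma 20 provides in their span therefore satisfies $|r|\le\sqrt5\,|r_-|$ on $E$. Also, $|r|\ge ce_0/\log^2(e/e_0)$ on at least half of $E$. Hence
$$\|\chi_f-\chi_g\|_2\ge\mathbb E[(f-g)r_-]=2\,\mathbb E[|r_-|\mathbf 1_E]\ge\frac{c\,e_0^2}{\log^2(e/e_0)}.\qquad∎$$
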